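# Complete causal discovery across multiple environments with known and unknown intervention targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments on one system are often run in several domains, with intervention targets that are known in some experiments and unknown in others. The S-FCI algorithm of Li, Jaber and Bareinboim learns from such data in the presence of latent confounders. It is sound, but it can leave identifiable edge marks undetermined. We characterize the causal orders that occur in an S-Markov equivalence class and derive a sound and complete algorithm for every mixture of domains and targets. It needs no additional tests. Its orientation phase takes time $3^d$ times a polynomial, where $d$ counts the possible parents of variables whose changes have no evident source. In the setting of S-FCI, $d=0$ whenever the known targets are single variables. Larger targets are intractable: complete orientation is coNP-complete when the targets are disjoint pairs, and also for one intervention on three variables. Under the Exponential Time Hypothesis, our exponent is optimal up to a constant factor.

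## 1 Introduction

Data rarely determine a causal diagram, so a discovery algorithm reports features of an equivalence class. The algorithm is *sound* if every edge mark it reports holds throughout the class. It is *complete* if it reports every such mark. Only a complete algorithm tells the scientist that an undetermined mark reflects a limit of the available constraints.

For one observational distribution with latent confounders, FCI is complete [2, 3]. For soft interventions in one domain, Ψ-FCI is complete when the targets are unknown [5], and $\mathcal I$-FCI is sound when they are known [4]. Li, Jaber and Bareinboim [1] combine both kinds of target with changes of domain. Their main algorithmic result is that S-FCI is sound [1, Thm. 3]. They also show that it is incomplete and ask for a complete orientation procedure [1, App. D.4.1].

Later work covers parts of this question. For known targets, [6] gives an exhaustive complete method and a faster rule-based method that improves on $\mathcal I$-FCI. Teh [7] obtains completeness across domains when there are no latent confounders and the changed mechanisms are known. Wang and Zhou [8] study background knowledge that prescribes edge marks. They prove NP-hardness in general and give a complete polynomial-time algorithm for prescribed tails.

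A known joint target supplies a different kind of knowledge. If a variable outside the target changes under every conditioning set, then *some* member of the target must be a confounded ancestor of it. Moreover, all such confounders must coexist in one diagram. We resolve this problem in the full multi-domain setting (Table 1).

| Method | Domains | Targets | Guarantee | Orientation time |
|---|---|---|---|---|
| Ψ-FCI [5] | one | unknown | sound, complete | polynomial |
| $\mathcal I$-FCI [4] | one | known | sound | polynomial |
| Enumeration [6] | one | known | sound, complete | exhaustive search |
| S-FCI [1] | many | both | sound | polynomial |
| CS-FCI (Thm. 2) | many | both | sound, complete | $3^d\cdot$ polynomial |

Table 1: Discovery from soft interventions with latent confounders.

Our contributions are as follows.

1. **Characterization of the class** – We determine exactly which causal orders are compatible with the invariances and the known targets (Theorem 1).
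2. **Complete learning algorithm** – We strengthen the guarantee of [1, Thm. 3] to soundness and completeness, with fixed-parameter orientation time (Theorem 2).
3. **Matching lower bounds** – We show that intractability begins at targets of size two, and that exponential dependence on $d$ is necessary under the Exponential Time Hypothesis (Theorem 3).

### 1.1 Preliminaries and Notation

**Graphs.** A mixed graph has directed and bidirected edges and no directed cycle. A pair may carry both $x\to w$ and $x\leftrightarrow w$, which is called a *bow*. Every node is its own ancestor. We write $u\ast\!\!\to v$ if some edge between $u$ and $v$ has an arrowhead at $v$.

A *collider path* is a path on which every interior node receives an arrowhead from both of its neighbors. Single edges count as collider paths. A *reduction* of a path is a subsequence with the same endpoints, possibly the whole path. A collider path is *minimal* if no proper reduction is a collider path. It is *inducing* if every interior node is an ancestor of an endpoint.

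The maximal ancestral graph $\mathrm{MAG}(H)$ joins the endpoints of each inducing path of $H$. The edge is $u\to v$ if $u$ is an ancestor of $v$, and is bidirected if neither is an ancestor of the other. It has the same separations and ancestral relations as $H$ [10].

**Multi-domain setup.** We use the following objects.

1. **Regimes.** There are $m$ distributions over a set $\mathbf V$ of $n$ variables. Each comes from a *regime*, that is, a domain together with a possibly empty soft intervention.
2. **Models.** A model consists of a mixed graph $G$ on $\mathbf V$ and an equivalence relation $\sim_v$ on regimes for each $v$. Here $r\sim_v q$ means that $v$ has the same mechanism in $r$ and $q$.
3. **Augmented graph.** For each pair of regimes, add to $G$ a node $F_{rq}$ with children $\{v:r\not\sim_v q\}$. Let $\mathcal F$ be the set of these nodes. The S-nodes of [1] are those comparing two observational regimes. The MAG of the augmented graph is the model's *S-MAG*.
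4. **Design.** Prior knowledge is a list of conditions on each $\sim_v$. A condition is an equality $r\sim_v q$, an inequality $r\not\sim_v q$, or an implication from equalities to an equality.

The setting of [1] is the following *standard design*. Each domain $i$ has an observational regime $o_i$, whose target is known to be empty. Two regimes of one domain with known targets $\Psi_r,\Psi_q$ satisfy $r\sim_v q$ exactly when $v\notin\Psi_r\Delta\Psi_q$. This difference includes variables targeted in both regimes with different mechanisms. Finally, if $r$ is in domain $i$ and $q$ is in another domain, then $r\sim_v q$ implies $r\sim_v o_i$.

Other designs allow partly known targets, missing observational regimes, and mechanisms reused across domains.

**Assumption.** As in [1], the domains share a diagram, there is no selection bias, and the data are s-faithful to a true model satisfying the design. The tests thus report exactly the separations
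$$X\perp Y\mid \mathbf W\cup\mathcal F\qquad\text{and}\qquad F\perp Y\mid \mathbf W\cup(\mathcal F\setminus\{F\})\tag{1}$$
of its augmented graph. □

Two models are *S-Markov equivalent* if they agree on (1). This holds exactly when their S-MAGs are Markov equivalent [1, Prop. 1 and Thm. 2]. Indeed, (1) supplies the skeleton and a separating set for each nonadjacent pair, with the empty set separating two F-nodes.

Let $M^*$ be the true S-MAG. Let $\mathcal M$ be the set of S-MAGs of all equivalent models satisfying the design. The object to be learned is the *S-PAG*, which shows the marks common to all of $\mathcal M$ and has circles elsewhere.

## 2 Members of the Multi-domain Markov Equivalence Class

Let $P$ be the ordinary partial ancestral graph of $M^*$, with F-nodes treated like any other nodes. We use only its adjacencies and arrowheads. These follow in polynomial time from the skeleton phase of S-FCI and rules R0–R4 of [3].

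Write $u\dashrightarrow v$, and call $u$ a *possible parent* of $v$, if they are adjacent and their edge in $P$ has no arrowhead at $u$. Let $N(F)$ be the set of neighbors of $F$ in $P$. All proofs are in the Appendix.

### 2.1 Canonical targets

Write $x\preceq_H w$ if $x=w$ or $H$ has a bidirected path from $x$ to $w$ consisting of ancestors of $w$. Write $x\prec_H w$ if also $x\ne w$. This relation describes how an F-node becomes adjacent to a variable that is not its child.

**Definition 2.1** (Canonical targets). Let $\sim_v^*$ be the least equivalence relation that relates $r$ and $q$ whenever $v\notin N(F_{rq})$ and that satisfies the design's equalities and implications for $v$. Put $K(F_{rq})=\{v:r\not\sim_v^* q\}$. □

These sets are computed in polynomial time by repeatedly merging classes.

**Definition 2.2** (Realization). A mixed graph $H$ on $\mathbf V\cup\mathcal F$ is a *realization* if:

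1. $\mathrm{MAG}(H)$ is Markov equivalent to $M^*$;
2. $H$ has no arrowhead at an F-node;
3. for every $F$ and $w\in N(F)$, some $x\in K(F)$ satisfies $x\preceq_H w$. We call $x$ a *witness*. □

**Lemma 1** (Reduction to canonical targets). $\mathcal M=\{\mathrm{MAG}(H):H\text{ is a realization}\}$. □

Thus no search over unknown targets or S-node edges is needed. The remaining uncertainty concerns the witnesses.

**Example 1.** Let $X_i\to Y_j$ for $i,j\in\{1,2\}$, with $X_1\leftrightarrow Y_1$ and $X_2\leftrightarrow Y_2$. Intervene on the known target $\{X_1,X_2\}$. The F-node is adjacent to all four variables, and S-FCI leaves a circle at $X_i$ on every edge to $Y_j$.

The nonadjacent nodes $Y_1,Y_2$ need different witnesses, so each $X_i$ is a confounded ancestor of one of them. An arrowhead at $X_i$ from the other would make them adjacent. All four tails are therefore identifiable, although neither witness is. □

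### 2.2 Causal orders

Call a pair $(x,w)$ *forced* if some $F$ has $K(F)=\{x\}$ and $w\in N(F)\setminus\{x\}$. An adjacency $(F,w)$ is *open* if $K(F)$ contains neither $w$ nor any $x$ with $(x,w)$ forced. In that case we also call $w$ open. Define
$$C=\{(u,w):u\in\mathbf V,\ w\text{ open},\ u\dashrightarrow w\},\qquad d=|C|.$$

**Proposition 1** (Origin of open variables). Under the standard design, every open $w$ satisfies $x\prec w$ in the true diagram for some $x$ that lies in a known target but is not by itself a known target. □

**Definition 2.3** (Forbidden triple). A triple $(a,v,b)$ is *forbidden* if $P$ has a collider path $\langle q_0,\dots,q_k=a,v\rangle$, with $k\ge0$, such that $q_0$ is distinct from and nonadjacent to $b$, and $q_1,\dots,q_k,v$ are all possible parents of $b$. □

**Definition 2.4** (Plans and admissible orders). A *plan* is a pair $(B,R)$ of disjoint subsets of $C$ such that every open adjacency $(F,w)$ has some $x\in K(F)$ with $(x,w)\in B$. Put
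$$\mathrm{Fix}(v)=\{u: u\ast\!\!\to v\text{ in }P,\ \text{or }(v,u)\in B\cup R\}.$$
A total order $<$ on $\mathbf V\cup\mathcal F$ is *admissible* for the plan if the following hold.

- **(A1)** The F-nodes come first. Also $x<w$ if $(x,w)$ is forced or in $B$, and $w<x$ if $(x,w)\in R$.
- **(A2)** Suppose $(v,w)\in B$, $u\ne w$ is adjacent to $v$, and $w\notin\mathrm{Fix}(u)$. Then $u<v$ if $u\in\mathrm{Fix}(v)$, and $v<u$ if $v\in\mathrm{Fix}(u)$.
- **(A3)** No forbidden triple $(a,v,b)$ has both $a$ and $b$ in $\mathrm{Fix}(v)\cup\{u:u<v\}$. □

The set $B$ lists proposed bows, and $R$ lists possible parents that are placed after their open neighbor.

For an order $<$, let $M_<$ have the adjacencies of $P$. For adjacent $u<v$, its edge is $u\to v$ if $u\dashrightarrow v$, and $u\leftrightarrow v$ otherwise.

**Theorem 1** (Order characterization).

1. If $<$ is admissible for some plan, then $M_<\in\mathcal M$.
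2. If $M\in\mathcal M$, then every topological order of $M$ with the F-nodes first is admissible for some plan. □

## 3 Complete Causal Discovery From Multiple Domains

For a fixed plan, (A1) and (A2) are lists of precedence constraints. Condition (A3) only becomes easier at a node when that node has fewer predecessors. An admissible order can therefore be built greedily from its last element.

**Algorithm 1: CS-FCI**

**Input:** the distributions and the design. **Output:** the S-PAG.

**Phase I: Learn the skeleton.** Run the skeleton phase of S-FCI. Compute the arrowheads of $P$, the sets $K(F)$ and $C$, and the forbidden triples.

**Phase IIa: Find the possible precedences.** For each plan and each ordered pair $(u,v)$ of adjacent variables:

1. Add $u<v$ to the constraints (A1) and (A2). Set $A=\mathbf V\cup\mathcal F$.
2. While possible, delete from $A$ a node $z$ such that no constraint requires $z$ to precede a node of $A$, and no forbidden triple $(a,z,b)$ has $a,b\in A\cup\mathrm{Fix}(z)$.
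3. If $A$ becomes empty, record $(u,v)$.

**Phase IIb: Orient.** Direct all edges out of F-nodes. On an edge between variables $u$ and $v$, make the mark at $v$:

- a tail if $(u,v)$ was never recorded;
- an arrowhead if $u\ast\!\!\to v$ in $P$ or $(v,u)$ was never recorded;
- a circle otherwise.

**Theorem 2** (CS-FCI soundness and completeness). For every design, CS-FCI outputs the S-PAG. That is, every reported adjacency and mark holds throughout $\mathcal M$, and every circle is a tail in one member and an arrowhead in another. After the skeleton phase, the algorithm performs no tests and takes time $3^d$ times a polynomial in $n$, $m$ and the size of the design. □

Proposition 1 gives the following consequence.

**Corollary 1** (Polynomial cases). Under the standard design, suppose that no variable in a known target of size at least two has a latent confounder. Then $d=0$, and complete orientation takes polynomial time. In particular, this holds when all known targets are single variables. The unknown targets and domain shifts may be arbitrary. □

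**Example 2.** In Example 1 we have $d=4$, and both triples $(Y_1,X_i,Y_2)$ are forbidden. A plan with an admissible order must therefore have $B$ match the $X$'s to the $Y$'s. Condition (A3) then places each $X_i$ before both $Y$'s, so CS-FCI reports all four tails. □

The exponential factor cannot be removed, even if the true model is supplied and the skeleton phase is free.

**Theorem 3** (Hardness of complete orientation). Given a model with a standard design and a mark of its S-MAG, deciding whether that mark appears in the S-PAG is coNP-complete. This holds with one domain and only known targets in each of the following cases:

1. the targets are pairwise disjoint sets of size two;
2. there is one intervention, and its target has size three.

Under the Exponential Time Hypothesis, case 2 cannot be decided in time $2^{o(d)}n^{O(1)}$. □

Unless $\mathsf P=\mathsf{NP}$, no polynomial-time system of rules can therefore complete S-FCI or $\mathcal I$-FCI.

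## 4 Conclusions

CS-FCI extracts every edge mark implied by the S-Markov constraints and the experimental design. Under the standard design, this takes polynomial time for known targets of size one and becomes coNP-complete at size two. Completeness here refers to the constraints (1), as in [1]. Other distributional constraints may distinguish further diagrams, and we do not study finite-sample behavior.

## Appendix

### A.1 Proofs

#### A.1.1 Background results

We use four published facts.

- **(B1)** The arrowheads of $P$ are exactly those common to all MAGs Markov equivalent to $M^*$ [3].
- **(B2)** Keep the arrowheads of $P$, orient its arrowhead-free edges into a DAG with no unshielded collider, and make all other marks tails. The result is a MAG Markov equivalent to $M^*$ [3, Thm. 2].
- **(B3)** If $u\dashrightarrow\cdots\dashrightarrow v$ and $u,v$ are adjacent, then $u\dashrightarrow v$ [11, Lemma 7.5].
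- **(B4)** Two MAGs are Markov equivalent if and only if they have the same minimal collider paths, including single edges [12].

We also use some direct consequences of the definitions. The relation $\preceq_H$ is transitive. An inducing path between $u$ and $v$ is into $v$ unless $v$ is an ancestor of $u$.

Suppose $H$ has no arrowhead at an F-node. Then no F-node is interior to a collider path, so the part of $\mathrm{MAG}(H)$ on $\mathbf V$ depends only on $H[\mathbf V]$. No two F-nodes are adjacent in $\mathrm{MAG}(H)$, and
$$F\text{ is adjacent to }w\text{ in }\mathrm{MAG}(H)\iff x\preceq_H w\text{ for some child }x\text{ of }F.\tag{2}$$

#### A.1.2 Results on canonical targets

**Proof of Lemma 1.** Write $r\approx_w q$ if $r=q$ or $w\notin N(F_{rq})$. For any model in the class, (2) gives
$$\approx_w\;=\;\bigcap_{x\preceq w}\sim_x .$$
Hence $\approx_w\ \subseteq\ \sim_w^*\ \subseteq\ \sim_w$. It follows that $\sim^*$ also satisfies the inequalities of the design, and that
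$$\{\text{children of }F\}\subseteq K(F)\subseteq N(F).$$
By (2), the model's augmented graph is a realization.

Conversely, let $H$ be a realization. The model $(H[\mathbf V],\sim^*)$ satisfies the design. In its S-MAG, the neighbors of $F$ are the nodes $w$ with $x\preceq_H w$ for some $x\in K(F)$. These include $N(F)$, by the witness condition. They lie within $N(F)$, because $K(F)\subseteq N(F)$ and $N(F)$ is upward closed under $\preceq_H$ by (2). The S-MAG is therefore $\mathrm{MAG}(H)$. □

**Proof of Proposition 1.** Work in the true model. Let $Z$ be the set of $x\prec w$ that lie in a known target, and suppose each is by itself a known target. Comparing that intervention with its observational regime shows that $(x,w)$ is forced for every $x\in Z$.

Let $\theta$ be the intersection of the relations $\sim_x$ over $x\preceq w$ with $x\notin Z$. It contains $\approx_w$. It satisfies the design's implications, which are the same for all variables and are preserved by intersection. It also satisfies the equalities for $w$, because $\sim_w$ does and every other $x$ in the intersection lies in no known target. Thus $\sim_w^*\ \subseteq\theta$.

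Now let $w\in N(F_{rq})\setminus K(F_{rq})$. Then $r\mathrel\theta q$, while $r\not\sim_x q$ for some $x\preceq w$. This $x$ lies in $Z\cap K(F_{rq})$. Hence no adjacency at $w$ is open. □

#### A.1.3 Safe graphs

Consider mixed graphs that have the adjacencies of $P$ and contain its arrowheads. Call such a graph *safe* if each of its collider paths has a reduction that is a collider path in $P$. Three properties follow.

- Such a graph is safe if all its arrowheads occur in a safe graph.
- A safe graph has the same minimal collider paths as $P$.
- No forbidden triple $(a,v,b)$ is a collider in a safe graph. Otherwise $\langle q_0,\dots,q_k,v,b\rangle$ would be a collider path. Its reduction in $P$ could not be a single edge, and the last interior node of that reduction would lack the arrowhead from $b$.

Given $H$, form $\widehat H$ from $\mathrm{MAG}(H)$ by adding $u\leftrightarrow v$ whenever $H$ has a bidirected path between $u$ and $v$ within $\mathrm{An}(\{u,v\})$. Every bidirected edge of $\mathrm{MAG}(H)$ already has such a path. Note that $x\prec_H w$ exactly when $\widehat H$ has a bow from $x$ to $w$. Concatenating paths shows that, in $\widehat H$,
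$$u\leftrightarrow v\leftrightarrow w,\quad u\ne w,\quad v\in\mathrm{An}(w)\quad\Longrightarrow\quad u\leftrightarrow w.\tag{3}$$

**Lemma 2.** If $M=\mathrm{MAG}(H)$ is Markov equivalent to $M^*$, then $\widehat H$ is safe. In particular, $M^*$ is safe.

*Proof.* Let $p$ be a minimal collider path of $\widehat H$, and suppose it is not a collider path of $M$. Then it has consecutive nodes $u,v,w$ with a bow from $v$ to $w$.

If $u\leftrightarrow v$ in $\widehat H$, then (3) lets us delete $v$. Otherwise $u\to v$, and $u$ is an endpoint of $p$. In $H$, follow an inducing path from $u$ into $v$ and then the bidirected path from $v$ to $w$. All these nodes are ancestors of $w$, so removing loops gives an inducing path. Thus $u\to w$ in $M$, and again we can delete $v$.

Both cases contradict minimality. So $p$ is a minimal collider path of $M$. By (B4) and (B1), it is a collider path in $P$. □

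Let $<$ put the F-nodes first. Let $B$ be any set of pairs $(x,w)$ of variables with $x<w$ and $x\dashrightarrow w$. Define $H(<,B)$ by adding $x\leftrightarrow w$ to $M_<$ for each $(x,w)\in B$. For adjacent nodes,
$$u\ast\!\!\to v\text{ in }H(<,B)\iff u<v,\ \text{ or }u\ast\!\!\to v\text{ in }P,\ \text{ or }(v,u)\in B.\tag{4}$$
This graph has no arrowhead at an F-node.

**Lemma 3.** If $H=H(<,B)$ is safe, then $\mathrm{MAG}(H)=M_<$, and $M_<$ is Markov equivalent to $M^*$.

*Proof.* Orient the arrowhead-free edges of $P$ by $<$. Safety excludes unshielded colliders among them, so (B2) gives a MAG $L$. It contains every directed edge of $H$.

An inducing path of $H$ has a reduction that is a collider path in $P$, and that reduction is inducing in $L$. Its endpoints are therefore adjacent. Hence $\mathrm{MAG}(H)$ has the adjacencies of $P$.

If $u$ is an ancestor in $H$ of an adjacent node $v$, then $u<v$, and $u\dashrightarrow v$ by (B3). Thus $\mathrm{MAG}(H)=M_<$. Both $M_<$ and $M^*$ are safe, so they are equivalent by (B4). □

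**Lemma 4** (Forced bows can always be added). Suppose $H(<,B)$ is safe and $x<w$ for every forced pair $(x,w)$. Then adding all forced pairs to $B$ preserves safety.

*Proof.* Let $H^*$ be the true augmented graph, which is a realization. Treat one node $F$ with $K(F)=\{x\}$ at a time. Every $w\in N(F)$ has $x\preceq_{H^*}w$. Hence $x\dashrightarrow w$ for $w\ne x$, and any two nodes of $N(F)$ have a bidirected edge in $\widehat{H^*}$.

Let $p$ be a collider path from $a$ to $b$ created by the new bows. It contains at least two nodes of $N(F)$. Let $w$ and $w'$ be the first and the last.

If $a\ne w$, we claim that the section from $a$ to $w$ has a reduction that is a collider path into $w$ in $\widehat{H^*}$. If $a=F$, the section is $F\to w$. Otherwise, appending $F$ to the section gives a collider path of the old safe graph. Its reduction in $P$ ends with $w,F$, since $w$ is the only neighbor of $F$ on it. This proves the claim.

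The same holds for the section from $b$ to $w'$. Joining the two reductions by $w\leftrightarrow w'$ gives a reduction of $p$ that is a collider path in $\widehat{H^*}$. Lemma 2 now applies. □

**Lemma 5.** If $<$ is admissible for $(B,R)$, then $H=H(<,B)$ is safe.

*Proof.* Given (A1) and (4), condition (A3) says exactly that no forbidden triple is a collider in $H$. A pair has a bidirected edge in $H$ exactly when its later node belongs to the set $\mathrm{Fix}$ of its earlier node. So, given (A1), condition (A2) is equivalent to
$$(v,w)\in B,\quad u\ne w,\quad u\leftrightarrow v\text{ in }H\quad\Longrightarrow\quad w\in\mathrm{Fix}(u).\tag{5}$$

*Step 1: the hypotheses of (5) imply $u\leftrightarrow w$ in $H$.* We already have $w\ast\!\!\to u$. If $u<w$, we are done. Otherwise $v<w<u$, so $u\ast\!\!\to v$ in $P$ or $(v,u)\in B$. In the first case $u\ast\!\!\to w$ in $P$, since $v\dashrightarrow w\dashrightarrow u$ would contradict (B3). In the second case, apply (5) with $u$ and $w$ exchanged.

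*Step 2: every minimal collider path of $H$ is a collider path of $M_<$.* Otherwise it has consecutive nodes $u,v,w$ with $(v,w)\in B$. The triple $(u,v,w)$ is not forbidden, so $u$ and $w$ are adjacent. If $u\leftrightarrow v$, Step 1 lets us delete $v$. If not, then $u$ is an endpoint and $u<v<w$, so again we can delete $v$. Both cases contradict minimality.

*Step 3.* We prove the following claim by induction on length.

> Let $p=\langle c_0,\dots,c_k\rangle$ be a collider path of $M_<$ but not of $P$, and let $z$ be its latest interior node. Then $p$ has a proper reduction that is a collider path of $M_<$ and contains a node $\le z$.

First suppose that one of the two sections ending at $z$, say the one from $c_0$, is not a collider path of $P$. Reduce it by induction. The node next to $z$ on the reduction is earlier than $z$. Indeed, either that node is interior to $p$, or the reduction is the single edge $\langle c_0,z\rangle$ and the induction hypothesis gives $c_0<z$. The reduction is thus into $z$. Substituting it into $p$ proves the claim.

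Now suppose both sections are collider paths of $P$. Then an arrowhead at $z$ is missing from $P$. Name the neighbors of $z$ on $p$ as $a,b$ so that $z\dashrightarrow b$, and take $b$ to be the later one if both qualify. By (4), $b<z$.

Index $p$ so that $(a,z,b)=(c_{i-1},c_i,c_{i+1})$. Let $j<i$ be the largest index such that $j=0$ or $c_j\dashrightarrow b$ fails. Then $c_{j+1},\dots,c_i$ are possible parents of $b$. Since $(a,z,b)$ is not forbidden, $c_j$ is adjacent to $b$. If $j>0$, it follows that $b\ast\!\!\to c_j$ in $P$.

We also have $c_j\ast\!\!\to b$ in $M_<$. If $c_j\ast\!\!\to c_{j+1}$ in $P$, this follows from (B3), which rules out $c_{j+1}\dashrightarrow b\dashrightarrow c_j$. Otherwise $c_{j+1}=z$, $c_j=a$ and $z\dashrightarrow a$, so $a<b$ by our choice of $b$.

Deleting $c_{j+1},\dots,c_i$ therefore leaves a collider path containing $b<z$. This proves the claim.

By Steps 2 and 3, every minimal collider path of $H$ is a collider path of $P$. □

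#### A.1.4 Proof of Theorem 1 [Order characterization]

*Part 1.* By Lemmas 5 and 4, the graph $H(<,B)$ with the forced bows added is safe. By Lemma 3, its MAG is $M_<$ and is equivalent to $M^*$. Each $w\in N(F)$ either lies in $K(F)$ or receives a bow from $K(F)$. The graph is thus a realization, and Lemma 1 applies.

*Part 2.* Let $H_0$ be a realization with MAG $M$, and let $<$ be the given order. Put
$$B_1=\{(u,v):u<v,\ u\dashrightarrow v,\ u\leftrightarrow v\text{ in }\widehat{H_0}\},\qquad H_1=H(<,B_1).$$
By (4), every arrowhead of $H_1$ occurs in $\widehat{H_0}$. Lemmas 2 and 3 show that $\mathrm{MAG}(H_1)=M_<$ is equivalent to $M^*$. Since $H_1$ contains $H_0$, it retains all witnesses and is a realization.

Now set
$$B=\{(x,w):w\text{ open},\ x\prec_{H_1}w\},\qquad R=\{(u,w)\in C:w<u\}.$$
The relation $x\prec_{H_1}w$ implies $x\to w$ in $M_<$, and it holds for every forced pair. Together with the witness condition, this shows that $(B,R)$ is a plan and that (A1) holds.

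The graph $H(<,B)$ is a subgraph of $\widehat{H_1}$, so it is safe. This gives (A3).

For (A2), assume the hypotheses of (5). By (3), $u\leftrightarrow w$ in $\widehat{H_1}$. If $w\ast\!\!\to u$ in $P$, then $w\in\mathrm{Fix}(u)$. Otherwise $(u,w)\in C$. If $w<u$, this pair is in $R$. If $u<w$, then $u\to w$ in $M_<$, so $u\prec_{H_1}w$ and the pair is in $B$. In every case $w\in\mathrm{Fix}(u)$. □

#### A.1.5 Proof of Theorem 2 [Soundness and completeness]

Fix a plan and a pair $(u,v)$. If the deletions empty $A$, their reverse order is admissible and has $u<v$. Conversely, suppose such an order exists. Its last node in any nonempty set $A$ meets both conditions for deletion, so the procedure cannot get stuck.

By Theorem 1, $(u,v)$ is therefore recorded exactly when some member of $\mathcal M$ has a topological order with the F-nodes first and $u<v$. A MAG in $\mathcal M$ has such an order exactly when $v$ is not an ancestor of $u$. Thus some member has an arrowhead at $v$ if and only if $(u,v)$ is recorded.

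If some member has $v\to u$, then $v\dashrightarrow u$ and $(v,u)$ is recorded. Conversely, these two conditions give an admissible order with $v\to u$ in $M_<\in\mathcal M$. Hence Phase IIb outputs exactly the common marks.

There are at most $3^d$ plans, and each takes polynomial time. The forbidden triples are also found in polynomial time. For fixed $v,b$, one searches along bidirected edges of $P$ among the possible parents of $b$ other than $v$. □

#### A.1.6 Proof of Theorem 3 [Hardness]

The adjacencies and arrowheads of $P$ can be computed from the model in polynomial time. By the preceding proof, a plan and an admissible order certify that a mark is not common to $\mathcal M$. The problem is therefore in coNP.

Both reductions use two properties of a realization $H$.

- **(W1)** Distinct nodes with a common witness have a bidirected edge in $\widehat H$. In particular, they are adjacent.
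- **(W2)** The graphs $\widehat H$, $\mathrm{MAG}(H)$ and $M^*$ have the same unshielded colliders, by Lemma 2.

**Case 1: disjoint pairs.** Let $\varphi$ be a 3-CNF formula whose clause $c$ has literals $\ell_{c1},\ell_{c2},\ell_{c3}$. Create nodes in the following *base order*:

- $X'$ and $X$;
- both literals of each Boolean variable, sorted by variable;
- for each clause $c$, the block $F_c,F'_c,t_c,t'_c,a_{c1},a_{c2},a_{c3},s_c,z_c$;
- $Y$.

Define a DAG $D$ as follows.

| Node | Parents |
|---|---|
| $X',X,F_c,F'_c$ | none |
| a literal | $X',X$, and all literals of earlier Boolean variables |
| $t_c,t'_c$ | $F'_c$ |
| $a_{c1}$ | $F_c,\ell_{c1}$ |
| $a_{cj}$ for $j=2,3$ | $F'_c,t_c,t'_c,\ell_{cj}$ |
| $s_c$ | $a_{c2},a_{c3}$, and their parents |
| $z_c$ | all earlier nodes except $s_c$ |
| $Y$ | all earlier nodes |

The nodes $F_c$ and $F'_c$ compare the observational regime with interventions on $\{a_{c1},z_c\}$ and $\{t_c,t'_c\}$, respectively. These targets are disjoint.

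We omit the F-nodes that compare two interventions. The children of such a node are the union of two targets, so each of its statements (1) is a conjunction of retained statements. Equivalence of models is unchanged. Lemmas 1–3 apply to the retained nodes with $K(F)$ equal to the known target.

*An auxiliary graph.* Fix any truth assignment. For each $c$, name the nodes $a_{c2},a_{c3}$ as $b_c,\bar b_c$, in either order. Obtain $D^+$ from $D$ by adding bidirected edges:

1. between $Y$ and every other node of $\mathbf V$;
2. between $z_c$ and every earlier node of $\mathbf V$ except $t'_c,b_c,s_c$;
3. $t_c\leftrightarrow\bar b_c$, $t'_c\leftrightarrow b_c$ and $t'_c\leftrightarrow s_c$;
4. between each true literal and each of its parents.

We claim that the last node $h$, in base order, of any collider path of $D^+$ is a child of all the path's other nodes. Restrict $D^+$ to the nodes up to $h$. Every node of the path lies in the bidirected component of $h$ or is a parent of that component.

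- For $h=Y$, the claim is immediate.
- For $h=z_c$, the only earlier nonparent is $s_c$. It has no children in the restriction, and its component is $\{t'_c,b_c,s_c\}$.
- For a true literal, the only possible earlier nonparent is its complement. That node has no children or bidirected edges in the restriction.
- For $h=s_c,b_c,\bar b_c$, the components are $\{t'_c,b_c,s_c\}$, $\{t'_c,b_c\}$ and $\{t_c,\bar b_c\}$, respectively. The table gives the claim.
- In all other cases, the component is $\{h\}$.

So a collider path with nonadjacent endpoints contains a common child of those endpoints and is not inducing. Every graph between $D$ and $D^+$ therefore has MAG $D$. Since unshielded colliders appear in $P$, the graph $D^+$ is safe when $M^*=D$.

*The true model.* Choose $g_c\in\{a_{c1},z_c\}$ for each $c$. Let $B$ contain
$$(t_c,\bar b_c),\quad(t'_c,b_c),\quad(t'_c,s_c),\quad(t_c,z_c),$$
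together with $(t_c,w)$ and $(g_c,w)$ for every $w\in\{z_{c'}:c'>c\}\cup\{Y\}$. These bows lie in $D^+$ and supply a witness for every neighbor of an F-node outside its target.

Make all choices arbitrarily, add these bows to $D$, and restrict to $\mathbf V$. Take the result as the true diagram. As in the proof of Lemma 1, its S-MAG is $D$. We show that the tail of $X\to Y$ is common to $\mathcal M$ exactly when $\varphi$ is unsatisfiable.

*Suppose $\varphi$ is satisfiable.* Build $D^+$ and $B$ from a satisfying assignment and the following choices. Start with the set $U$ containing $X'$, $Y$, the true literals, and all $t_c,t'_c$. If $\ell_{c1}$ is true, put $g_c=a_{c1}$ and add it to $U$. Otherwise, choose $b_c$ to correspond to a true literal, put $g_c=z_c$, and add $b_c,z_c$ to $U$.

Let $<$ list the F-nodes, then $U$, then the remaining nodes, each group in base order. Every pair in $B$ respects $<$, since its first node lies in $U$.

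An edge of $D$ runs against $<$ only if it enters $U$ from $\mathbf V\setminus U$. Its head is then a true literal, $Y$, or some $z_c\in U$. In the last case, its tail is neither $t'_c$ nor $b_c$. So every such edge has a parallel bidirected edge in $D^+$.

By (4), $H(<,B)$ is safe, and by Lemma 3 it is a realization. Since $Y<X$, its MAG has an arrowhead at $X$ on the edge to $Y$.

*Conversely, suppose a realization $H$ has $X\notin\mathrm{An}(Y)$.* Fix a clause $c$. The witness for $(F_c,Y)$ shows that $a_{c1}$ or $z_c$ is an ancestor of $Y$.

By (W1), the nonadjacent nodes $a_{c2},a_{c3}$ have different witnesses in $\{t_c,t'_c\}$. One of these two nodes, say $b$, therefore shares a witness with $s_c$. Hence $s_c\leftrightarrow b$ in $\widehat H$. The triple $(s_c,b,z_c)$ is an unshielded noncollider in $D$, so (W2) gives $b\to z_c$ in $\mathrm{MAG}(H)$.

Thus some $a_{cj}$ is an ancestor of $Y$. The unshielded collider $(X,\ell_{cj},X')$ and the unshielded noncollider $(X,\ell_{cj},a_{cj})$ force $\ell_{cj}\to a_{cj}$. So every clause has a literal in $\mathrm{An}(Y)$.

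Complementary literals $\ell,\bar\ell$ cannot both lie in $\mathrm{An}(Y)$. Indeed, $(\ell,X,\bar\ell)$ is an unshielded noncollider, so $X$ is a parent of one of them. The literals in $\mathrm{An}(Y)$ therefore extend to a satisfying assignment.

**Case 2: one intervention.** From $\varphi$ we first construct a graph $\Gamma$ with $O(|\varphi|)$ vertices, a proper 3-coloring $\kappa$, and vertices $a,b$ such that
$$\varphi\text{ is satisfiable}\iff\text{some proper 3-coloring gives }a,b\text{ the same color}.\tag{6}$$
Here $|\varphi|$ counts Boolean variables and clauses.

Replace clause $c$ by $(\ell_{c1}\vee\ell_{c2}\vee y_c)\wedge(\neg y_c\vee\ell_{c3}\vee e)$, using new Boolean variables $y_c$ and $e$. Apply the standard linear-size reduction to 3-coloring [15], whose proper colorings encode exactly the satisfying assignments. Let $a$ be the vertex of $e$, and let $b$ be the palette vertex "false". Setting $e$ and all $y_c$ to true yields $\kappa$.

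Next attach to each vertex a triangle with two new vertices. Finally, add a vertex $Y$ whose only neighbors are $a$ and $b$. Every proper coloring extends, so (6) is preserved.

The variables of the model are the vertices of $\Gamma$ and three nodes $t_1,t_2,t_3$, which form the known target. The true diagram has the following edges:

- $t_j\to w$ for every $j$ and every vertex $w$ of $\Gamma$;
- $t_{\kappa(w)}\leftrightarrow w$ for every vertex $w$ of $\Gamma$;
- $w\leftrightarrow w'$ whenever $w,w'$ are distinct nonneighbors in $\Gamma$.

Only the mutually nonadjacent nodes $t_j$ can be interior to an inducing path. Since $\kappa$ is proper, $M^*$ consists of the edges $t_j\to w$, the edges $w\leftrightarrow w'$, and edges from $F$ to all variables. We query the tail of $t_3\to Y$.

Suppose a proper coloring $\kappa'$ gives $a,b$ the same color. We may assume that this color is 2 and that $\kappa'(Y)=1$. Add to $M^*$ the edges $t_{\kappa'(w)}\leftrightarrow w$ and $t_3\leftrightarrow Y$. The nodes sending arrowheads into any $t_j$ are then $F$ and an independent set of $\Gamma$. Each interior $t_j$ can thus be deleted from a collider path, leaving a collider path of $M^*$. The enlarged graph is therefore safe.

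Take an order beginning $F,t_1,t_2,Y,t_3$, and let $B$ consist of the pairs $(t_{\kappa'(w)},w)$. All arrowheads of $H(<,B)$ occur in the enlarged graph. By Lemma 3, it is a realization whose MAG has an arrowhead at $t_3$ on the queried edge.

Conversely, take a realization whose MAG has that arrowhead. Color each vertex of $\Gamma$ by the index of one of its witnesses. The coloring is proper by (W1). The color of $Y$ is not 3, because $t_3\notin\mathrm{An}(Y)$. The color of $a$ is not 3, because $(a,t_3,Y)$ would then be a collider in $\widehat H$, contrary to (W2). The same holds for $b$. Both $a$ and $b$ also avoid the color of $Y$, so they have the same color. By (6), this proves coNP-hardness.

It remains to bound $d$. The open variables are the vertices of $\Gamma$. Let $u,w\ne Y$ be distinct nonneighbors in $\Gamma$. Choose a new vertex $y\ne w$ of the attached triangle containing $w$. Then $y\leftrightarrow u\leftrightarrow w$ is an unshielded collider in $M^*$, so $(u,w)\notin C$.

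Every pair in $C$ thus involves $Y$ or some $t_j$, which gives $d=O(|\varphi|)$. Under the Exponential Time Hypothesis, 3-SAT has no $2^{o(|\varphi|)}$-time algorithm [16]. The stated lower bound follows. □

### A.2 Comparisons with Other Works

The augmented graphs and the equivalence problem come from [1, 4, 5]. Explaining an F-node adjacency by an inducing path underlies Rule 9 of [4], and [6] draws further orientations from the structure of F-nodes.

Our forbidden triples are a form of the unshielded and discriminated noncolliders of [13]. Safety builds on the criterion of [12], and $\widehat H$ is closely related to the inducing path graph of [2]. Replacing noninvariant bidirected edges by directed ones goes back to [17]. Building an order by deleting sinks is due to Dor and Tarsi [14].

When $d=0$, Lemmas 1 and 4 reduce the problem to prescribed tails. The algorithm of [8], which builds on the local-knowledge results of [9], could then replace our deletion procedure. The general exact search in [8] also branches only near the prior knowledge, but its input is a list of edge marks. Our algorithm must choose witnesses and ensure that their confounders can coexist. Our lower bounds arise from the intervention targets alone, with no prescribed mark between observed variables.
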